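# A short proof of the energy stability of stiffly accurate positive definite Runge–Kutta methods for convex gradient problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shin and Lee proved that a stiffly accurate Runge–Kutta method with a positive definite row difference matrix never increases a differentiable convex energy, whatever the time step. We prove their theorem directly from the definitions, by evaluating one derivative of one function of a real variable. Convexity is used once: a convex function on an interval is largest at an endpoint. The tangent plane lemma and the stage-by-stage energy estimates of the original proof are not needed, and the energy is seen to decrease strictly away from equilibria. Under the same hypotheses, in finite dimensions, we also show that the stage equations always have a solution, which need not be unique.

**Keywords:** Gradient flow; Convex energy; Stiffly accurate Runge–Kutta method; Positive definite condition; Unconditional energy stability

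## 1. Introduction

Many dissipative models lead, after discretization in space, to a gradient system

$$
\frac{d\Phi}{dt}=-\operatorname{grad}F(\Phi),\qquad \Phi(t)\in\mathbb R^M. \tag{1}
$$

Throughout this paper the energy $F:\mathbb R^M\to\mathbb R$ is convex and differentiable, and the gradient refers to an arbitrary fixed inner product $\langle\cdot,\cdot\rangle$ with norm $\|\cdot\|$. Solutions of (1) satisfy

$$
\frac{d}{dt}F(\Phi)=-\|\operatorname{grad}F(\Phi)\|^2\le 0. \tag{2}
$$

A one-step method $\Phi^n\mapsto\Phi^{n+1}$ is called unconditionally energy stable if $F(\Phi^{n+1})\le F(\Phi^n)$ for every step size $\Delta t>0$.

For Runge–Kutta (RK) methods, the classical approach to energy decay is through algebraic stability [1,2], which gives decay under a restriction on the step size. Shin and Lee [3], following related work on convex splitting schemes [4], found a different criterion. Their main theorem [3, Theorem 2] states that a stiffly accurate method is unconditionally energy stable if its row difference matrix is positive definite. They bound the energy change between each pair of consecutive stages by the tangent plane inequality and add the bounds. Related matrix conditions are used for implicit–explicit methods [5,6] and for variational multistage schemes [7,8]. The behavior of the energy at individual stages is studied in [9].

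The proof in [3] is the simplest earlier proof of the theorem that we know, and our aim is to simplify it. We move all stages simultaneously toward their predecessors and follow the sum of their energies. If the step fails to lower the energy, this sum is largest at the start of the motion. Its initial slope is a positive definite form in the stage gradients, so these gradients must vanish. The original proof is already short, and the same quadratic form appears in both arguments. The gain is that one observation in one variable replaces the auxiliary lemma and all the stage estimates.

Section 2 illustrates the idea and fixes the notation. Section 3 contains the complete proof. The next two sections are complements on which that proof does not depend: Section 4 shows that the stages exist, and Section 5 compares the two proofs. Section 6 concludes.

## 2. Preliminaries concerning Runge–Kutta methods

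### 2.1. The first order method

Consider the implicit Euler step $\Phi^{n+1}=\Phi^n-\Delta t\,g$, where $g=\operatorname{grad}F(\Phi^{n+1})$. Suppose that $F(\Phi^n)\le F(\Phi^{n+1})$. Then the convex function $\theta\mapsto F((1-\theta)\Phi^{n+1}+\theta\Phi^n)$ on $[0,1]$ is largest at $\theta=0$. Its slope there is $\Delta t\|g\|^2$ and cannot be positive, so $g=0$ and $\Phi^{n+1}=\Phi^n$.

This sign test is classical; it is the first order condition for quasiconvex functions [10]. We shall apply it to the sum of the stage energies.

### 2.2. Runge–Kutta methods

Let $\mathbf A=(a_{ij})\in\mathbb R^{s\times s}$ and $\mathbf b\in\mathbb R^s$ be the coefficients of an $s$-stage RK method. Starting from $\Phi_0=\Phi^n$, its stages for (1) solve

$$
\Phi_i=\Phi_0-\Delta t\sum_{j=1}^s a_{ij}\,g_j,\qquad g_j=\operatorname{grad}F(\Phi_j), \tag{3}
$$

for $i=1,\dots,s$, and the new value is $\Phi^{n+1}=\Phi_0-\Delta t\sum_j b_jg_j$. We put $a_{0j}=0$, so that (3) also holds for $i=0$. The matrix $\mathbf A$ need not be triangular or symmetric.

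## 3. Unconditional energy stability

The two hypotheses on the method are those of [3].

**Condition SA** (*Stiff accuracy*)**.** $b_j=a_{sj}$ for $j=1,\dots,s$. In particular, $\Phi^{n+1}=\Phi_s$.

**Condition PD** (*Positive definiteness*)**.** The row difference matrix $\widetilde{\mathbf A}$, with entries $\tilde a_{ij}=a_{ij}-a_{i-1,j}$, satisfies $\mathbf x^T\widetilde{\mathbf A}\mathbf x>0$ for every nonzero $\mathbf x\in\mathbb R^s$.

**Theorem 1** (*Unconditional energy stability*)**.** *Let $F$ be convex and differentiable, and let the method satisfy Conditions SA and PD. For every $\Delta t>0$ and every solution of (3),*

$$
F(\Phi^{n+1})\le F(\Phi^n).
$$

*The inequality is strict unless $\Phi^{n+1}=\Phi^n$ and $\operatorname{grad}F(\Phi^n)=0$.*

**Proof.** Suppose that the energy does not strictly decrease, that is, $F(\Phi_0)\le F(\Phi_s)$. The function

$$
h(\theta)=\sum_{i=1}^s F\big((1-\theta)\Phi_i+\theta\,\Phi_{i-1}\big),\qquad 0\le\theta\le1, \tag{4}
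$$

is convex and has $h(1)-h(0)=F(\Phi_0)-F(\Phi_s)\le0$, so it is largest at $\theta=0$. Hence, by (3),

$$
0\ \ge\ h'(0)=\sum_{i=1}^s\langle g_i,\Phi_{i-1}-\Phi_i\rangle=\Delta t\sum_{i,j=1}^s\tilde a_{ij}\langle g_i,g_j\rangle. \tag{5}
$$

The last sum is $\sum_{m=1}^M\mathbf x_m^T\widetilde{\mathbf A}\mathbf x_m$, where $\mathbf x_m\in\mathbb R^s$ lists the $m$th coordinates of $g_1,\dots,g_s$ in an orthonormal basis. Condition PD therefore forces $g_1=\dots=g_s=0$. By (3), $\Phi_s=\Phi_0$, and $\operatorname{grad}F(\Phi_0)=g_s=0$. □

**Remark 1.** The quantitative bound in the proof of [3] can also be read from $h$. Define $h$ by (4) for an arbitrary finite sequence of points $\Phi_0,\dots,\Phi_s$. Convexity gives $(h(\theta)-h(0))/\theta\le h(1)-h(0)$ for $0<\theta\le1$. Letting $\theta\to0$, we obtain

$$
\sum_{i=1}^s\langle\operatorname{grad}F(\Phi_i),\Phi_{i-1}-\Phi_i\rangle\le F(\Phi_0)-F(\Phi_s). \tag{6}
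$$

For the stages (3), this is inequality (26) of [3]. For a sequence that returns to its starting point, it is the cyclic monotonicity of Rockafellar [11].

## 4. Solvability of the stage equations

Theorem 1 applies to any solution of (3). In [3, Theorems 3 and 4], unique solvability is obtained under separate assumptions: $\mathbf A$ is symmetric positive definite, or lower triangular with nonnegative diagonal. We now show that Condition PD alone gives existence, so that Theorem 1 is never vacuous. The argument is the usual combination of an energy bound with Brouwer's theorem; see [12] for a use of that theorem with discrete gradient methods.

We need two standard facts.

- A differentiable convex function on $\mathbb R^M$ has a continuous gradient [13, Corollary 25.5.1].
- A continuous map $R$ of a Euclidean space into itself has a zero if $\langle R(x),x\rangle\ge0$ on some sphere $\|x\|=r>0$ [14, Section 9.1].

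**Theorem 2** (*Existence of the stages*)**.** *If $F:\mathbb R^M\to\mathbb R$ is convex and differentiable and Condition PD holds, then (3) has a solution for every $\Phi_0$ and every $\Delta t>0$.*

**Proof.** Equip $(\mathbb R^M)^s$ with the sum of the inner products of its factors, and let $s\times s$ matrices act on it blockwise. For $\mathbf d=(d_1,\dots,d_s)$ in this space, put $\Phi_i=\Phi_0-d_1-\dots-d_i$ and $g_i=\operatorname{grad}F(\Phi_i)$ for $0\le i\le s$, and let $\mathbf g=(g_1,\dots,g_s)$. The system (3) is equivalent to $\mathbf d=\Delta t\,\widetilde{\mathbf A}\mathbf g$. Since $\widetilde{\mathbf A}$ is invertible by Condition PD, we seek a zero of the continuous map

$$
R(\mathbf d)=\widetilde{\mathbf A}^{-1}\mathbf d-\Delta t\,\mathbf g .
$$

For $\mathbf x=\widetilde{\mathbf A}\mathbf y\ne0$ in $\mathbb R^s$ we have $\mathbf x^T\widetilde{\mathbf A}^{-1}\mathbf x=\mathbf y^T\widetilde{\mathbf A}\mathbf y>0$. Summing over orthonormal coordinates gives $\langle\widetilde{\mathbf A}^{-1}\mathbf d,\mathbf d\rangle\ge\mu\|\mathbf d\|^2$ for some constant $\mu>0$. Next, (6) for the closed sequence $\Phi_0,\dots,\Phi_s,\Phi_0$ gives

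$$
\langle\mathbf g,\mathbf d\rangle\le\langle g_0,\Phi_0-\Phi_s\rangle\le\sqrt s\,\|g_0\|\,\|\mathbf d\|.
$$

Thus $\langle R(\mathbf d),\mathbf d\rangle\ge\mu\|\mathbf d\|^2-\Delta t\sqrt s\,\|g_0\|\,\|\mathbf d\|$. Since $g_0$ does not depend on $\mathbf d$, this is positive on a large sphere, and $R$ has a zero. □

**Remark 2.** Condition PD does not imply uniqueness. Take $M=1$, $\Phi_0=0$, $\Delta t=2$, and

$$
\mathbf A=\frac12\begin{pmatrix}1&-3\\4&-2\end{pmatrix},\qquad
\widetilde{\mathbf A}=\frac12\begin{pmatrix}1&-3\\3&1\end{pmatrix},\qquad
F'(x)=\min\{1,\,2+x/2\}.
$$

Then $F$ is convex and Condition PD holds. The stage equations are $\Phi_1=-g_1+3g_2$ and $\Phi_2=-4g_1+2g_2$. Both $(\Phi_1,\Phi_2)=(2,-2)$ and $(\Phi_1,\Phi_2)=(-1,-4)$ solve them.

## 5. Comparison to the stagewise proof

Write $f_i=F(\Phi_i)$. The tangent plane inequality, stated without proof as Lemma 1 of [3], yields

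$$
T_{ij}:\qquad f_j-f_i\ge\langle g_i,\Phi_j-\Phi_i\rangle,\qquad 0\le i,j\le s,\quad i\ne j. \tag{7}
$$

The proof in [3] takes the $s$ estimates $T_{10},T_{21},\dots,T_{s,s-1}$, adds them, and substitutes the stage differences. The table lists what each argument uses.

| | Proof in [3] | Section 3 |
|---|---|---|
| Auxiliary lemma | Tangent plane inequality | None |
| Use of convexity | $s$ estimates in $\mathbb R^M$, then added | One endpoint maximum on $[0,1]$ |
| Energy changes between stages | Each is bounded | None is bounded |
| Algebraic input | Positivity of the form in (5) | The same |

The two arguments are related. The cancellation in $h(1)-h(0)$ corresponds to the telescoping sum in [3], and Remark 1 passes from one argument to the other by the textbook derivation of the tangent plane inequality.

One might instead try to shorten the stagewise proof by choosing fewer inequalities from (7). For the class of all methods satisfying Condition PD this is impossible: none of the $s$ estimates can be omitted, even if all the other inequalities in (7) are allowed.

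**Proposition 3.** *For each $s\ge1$ there are a matrix $\mathbf A$ satisfying Condition PD and a step size $\Delta t>0$ with the following property. For every $k\in\{1,\dots,s\}$ there are vectors $\Phi_i,g_i\in\mathbb R^s$ and numbers $f_i$, $0\le i\le s$, that satisfy the linear relations $\Phi_i=\Phi_0-\Delta t\sum_{j=1}^s a_{ij}g_j$ and every inequality in (7) except $T_{k,k-1}$, and yet $f_s>f_0$.*

**Proof.** Let $\beta_{ij}$ equal $1$ for $i=j$, $s+1$ for $i>j$, and $-(s+1)$ for $i<j$. Put $\Delta t=s$ and $\tilde a_{ij}=\beta_{ij}/s$. This determines $\mathbf A$, and Condition PD holds because the symmetric part of $\widetilde{\mathbf A}$ is $I/s$.

Let $g_1,\dots,g_s$ be an orthonormal basis of $\mathbb R^s$, let $\Phi_0=0$, and define $\Phi_1,\dots,\Phi_s$ by the linear relations. Then $\langle g_i,\Phi_{l-1}-\Phi_l\rangle=\beta_{li}$ for $1\le i,l\le s$. Summing over $l$, we find for $i\ge1$ that

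$$
\langle g_i,\Phi_j-\Phi_i\rangle=
\begin{cases}
1-(s+1)(i-j-1), & j<i,\\
-(s+1)(j-i), & j>i.
\end{cases}
$$

This equals $1$ for $j=i-1$ and is at most $-s$ for every other $j\ne i$.

Set $f_i=-i$ for $i<k$ and $f_i=s+1-i$ for $i\ge k$. These numbers differ from one another by at most $s$, and $f_{i-1}-f_i=1$ for $i\ne k$. Hence every $T_{ij}$ with $i\ge1$ holds, except $T_{k,k-1}$.

Since $\widetilde{\mathbf A}$ is invertible, so is $\mathbf A$, and $\Phi_1,\dots,\Phi_s$ form a basis. We can therefore choose $g_0$ with $\langle g_0,\Phi_j\rangle=f_j$ for $j=1,\dots,s$, which gives every $T_{0j}$. Finally, $f_s=1>0=f_0$. □

In this sense all $s$ segments between consecutive stages have to enter the argument. The function (4) treats them together.

## 6. Conclusions

For differentiable convex energies, the stability theorem of Shin and Lee follows from the sign of one derivative of the function (4). The proof covers every stiffly accurate method satisfying the positive definite condition, every inner product on $\mathbb R^M$ and every step size, and it gives strict decay away from equilibria. Together with Brouwer's theorem, the same function shows that the stages always exist. Their uniqueness requires further assumptions, such as those in [3].
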